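# The rebound factor of a stochastic model for demand-response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more often a power system is short of supply when unserved demand is deferred instead of dropped. We work in the ramp-constrained Markov model of Le Boudec and Tomozei, with non-negative evaporation, their assumptions on the noise, and Cramér's condition. We show that, as the target reserve grows, the ratio of the two loss-of-load probabilities converges to a constant $M$, which we express through a random walk. We prove that $1<M<2$ for all such noise laws, all ramp rates and all return rates, and that the constant $2$ is optimal. If the ramp-up rate then tends to zero, with the noise law and return rate fixed and no evaporation, $M$ tends to $\sqrt3$. The upper bound also gives a sharp maximal inequality for the running averages of a random walk. In addition, we compute the loss-of-load probability at every reserve level in a Brownian model with immediate return and no evaporation.

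## 1. Introduction

Demand-response lets an operator get through a shortage by postponing consumption. The postponed demand comes back, and field trials record the resulting rebound in load [12]. Since generation can only be increased at a limited rate, the rebound may prolong the shortage or start a new one. Demand that is refused again returns again.

Le Boudec and Tomozei [8] describe this loop by a Markov chain whose state consists of the reserve and the backlog. In each time slot, a fraction $\lambda$ of the backlog returns and a fraction $\mu$, the *evaporation*, disappears. They prove that the chain is ergodic for $\mu>0$ and non-positive for $\mu<0$. These conclusions hold for every target reserve, so they do not say how much reserve to hold.

Reserves are commonly sized by the *loss-of-load probability*, the fraction of time during which some demand is refused. We therefore ask: by what factor does the return of deferred demand multiply this probability?

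A deterministic picture suggests the factor $2$. If supply falls short by $a$ and then rises at rate $\zeta$, it catches up after a time $a/\zeta$, and it can repay the backlog in the same time again. With noise, however, the surplus may hover just above zero, so that a small backlog keeps the system short for a long time.

Our contribution is to answer the question for large target reserves, when $\mu\ge0$ and the noise satisfies assumptions (A1) and (A2) below. The factor converges to a constant $M$ (Theorem 1). This constant is always less than $2$, and rare large outages bring it arbitrarily close to $2$ (Theorem 2). For a fixed noise law, a fixed $\lambda$ and $\mu=0$, it tends to $\sqrt3$ as the ramp-up rate tends to zero. We also find the scale at which evaporation starts to matter in this limit (Theorem 3).

Thus the rebound can be offset by a bounded amount of additional reserve, however strict the reliability target. A sufficient amount can be computed without knowing $\lambda$ or $\mu$.

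In Section 2 we describe the model and discuss earlier work. We state the results in Section 3 and prove them in Section 4. The appendix treats the Brownian model.

## 2. Model and assumptions

### 2.1. Assumptions and notation

Time is slotted. The reserve $R(t)$ is the supply minus the expressed demand, and $Z(t)\ge0$ is the backlog. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$, so the demand refused in slot $t$ is $R(t)^-$. Throughout,
$$\lambda>0,\qquad \mu\ge0,\qquad \gamma:=1-\lambda-\mu\ge0 .$$

The operator has ramp limits $\zeta,\xi>0$ and a target reserve $r^*>\zeta$. In slot $t$ it changes the supply by $I(t)=\iota(R(t)-r^*)$, where
$$\iota(w)=\max(\min(\zeta,-w),-\xi).$$
The function $\iota$ is non-increasing and 1-Lipschitz, so $w+\iota(w)$ is non-decreasing.

We make two assumptions on the noise $N(t)$. The first is that of [8], and the second is Cramér's condition.

**(A1)** The $N(t)$ are iid, with mean $0$, finite variance $\sigma^2$, and a continuous, everywhere positive density.

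**(A2)** There is $\theta>0$ with $\mathbb E e^{-\theta(\zeta+N)}=1$, and $\mathbb Ee^{-sN}<\infty$ for some $s>\theta$.

For Gaussian noise, $\theta=2\zeta/\sigma^2$.

### 2.2. The stochastic model

The chain of [8] is
$$R(t+1)=R(t)+I(t)+N(t+1)-\lambda\big(Z(t+1)-Z(t)\big),\qquad Z(t+1)=\gamma Z(t)+R(t)^- .$$
Let $B=\lambda Z$ be the returning demand. Let $U=R+B$ be the *margin* of supply over fresh demand, a coordinate also used in [8]. Then
$$U(t+1)=U(t)+\iota\big(U(t)-B(t)-r^*\big)+N(t+1),\tag{1}$$
$$B(t+1)=\gamma B(t)+\lambda\big(B(t)-U(t)\big)^+=(1-\mu)B(t)-\lambda\min\big(B(t),U(t)\big).\tag{2}$$

We denote by $p(r^*)$ any limit point, as $T\to\infty$, of
$$\frac1T\sum_{t<T}\mathbb P\{R(t)<0\},$$
for any deterministic initial state. Our results hold for all such choices, which may depend on $r^*$. When the chain is ergodic, $p(r^*)$ is the stationary loss-of-load probability. We neither use nor prove ergodicity of this chain.

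If refused demand is dropped, the reserve is $r^*+W(t)$, where
$$W(t+1)=W(t)+\iota(W(t))+N(t+1).$$
This chain has a continuous positive transition density. Outside a compact set, the drift of $w^2$ is at most $-c|w|$ for some $c>0$. It is therefore ergodic, and its invariant law has a finite mean and a positive density [11, Theorem 14.0.1]. We take $(W(t))_{t\in\mathbb Z}$ stationary and driven by the same noise as $U$, and we put
$$p_0(r^*)=\mathbb P\{r^*+W(0)<0\}.$$

### 2.3. Related models

Cho and Meyn [4] study a Brownian reserve with ramp constraints in which unserved demand is lost. Under a threshold policy, its stationary law has an exponential tail. The chain $W$ is a discrete version of that model. Its tail is a classical Cramér–Lundberg estimate, which we derive by Goldie's implicit renewal method [7] because the same argument is needed for $U$. We know of no earlier estimate of the loss-of-load probability for the chain of [8].

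Recursion (2) is a form of the filling scheme of Chacon and Ornstein [3]. We combine it with the mass-transport principle [10, Chapter 8] and the layer-cake proof of the Hardy–Littlewood rearrangement inequality. The invariant measure $Q$ used below is familiar from stationary particle systems [5]. The step that produces the constant $2$ is to evaluate one transport under two different invariant measures.

For the constant $\sqrt3$ we use the escape probability of integrated Brownian motion with drift, a problem studied by Atkinson and Clifford [1] and by Burkhardt [2]. If $\beta$ is a standard Brownian motion and $v>0$, then [2, Eq. (28)]
$$\mathbb P\Big\{\int_0^t\big(v+s+\sqrt2\,\beta(s)\big)\,ds>0\ \text{ for all }t>0\Big\}=\operatorname{erf}\sqrt{3v/2}.\tag{3}$$

## 3. Loss of load under a threshold policy

### 3.1. Large reserve

Let $S_k=\sum_{j=1}^k(\zeta+N(j))$. Let $Y$ be the random walk with $Y_0=0$ and step law $e^{-\theta x}\,\mathbb P\{S_1\in dx\}$. It satisfies $\mathbb Ee^{\theta Y_1}=1$ and has a finite negative mean.

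For a finite set $J\subset\{1,2,\dots\}$ and $k\ge1$, put
$$w_k^J=\lambda\prod_{j=1}^{k-1}\big(1-\mu-\lambda\mathbf 1_{\{j\notin J\}}\big).$$
Define
$$A_n=\max_{J\subset\{1,\dots,n\}}\frac{\sum_{k\in J}w^J_kY_k}{1+\sum_{k\in J}w^J_k},\qquad A=\sup_nA_n,\qquad M=\mathbb E e^{\theta A}.\tag{4}$$
We call $M$ the *rebound factor*. It does not depend on $\xi$.

**Theorem 1.** *Assume (A1) and (A2), and fix $\lambda,\zeta,\xi$ and $\mu\ge0$. There is $C\in(0,\infty)$ such that, as $r^*\to\infty$,*
$$p_0(r^*)\sim Ce^{-\theta r^*}\qquad\text{and}\qquad \frac{p(r^*)}{p_0(r^*)}\to M .$$

The proof rests on three lemmas. The first assigns each unit of repaid backlog to the slot that created it, giving priority to the most recent slot.

Given a real sequence $(u_t)$, let $b(s,t)$ solve (2) from an empty backlog at time $s$:
$$b(s,s)=0,\qquad b(s,t+1)=\gamma b(s,t)+\lambda\big(b(s,t)-u_t\big)^+ .$$
For $s<t$, put
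$$d(s,t)=\frac{b(s,t)-b(s+1,t)}{\lambda},\qquad m(s,t)=\min\big(b(s,t),u_t^+\big)-\min\big(b(s+1,t),u_t^+\big).$$
Of the backlog created in slot $s$, the amount $d(s,t)$ is outstanding at time $t$, and the amount $m(s,t)$ is repaid in slot $t$.

**Lemma 1.** *Both $d(s,t)$ and $m(s,t)$ are non-negative continuous functions of $(u_s,\dots,u_t)$ alone. Moreover,*
$$\sum_{t'\ge t}m(s,t')\le d(s,t)\le u_s^-,\tag{5}$$
$$\sum_{s\le s'<t}m(s',t)=\min\big(b(s,t),u_t^+\big).\tag{6}$$

The other two lemmas are stated under the assumptions of Theorem 1. We write $a(r^*,t)\rightsquigarrow a$ when
$$\lim_{r^*\to\infty}\limsup_{t\to\infty}|a(r^*,t)-a|=0.$$

**Lemma 2.** *Let $\Delta(t)=U(t)-r^*-W(t)$. For every $r^*$, $\liminf_{t}\Delta(t)\ge0$ almost surely. For every $\epsilon>0$,*
$$\mathbb P\{|\Delta(t)|+B(t)>\epsilon\}\rightsquigarrow0 .$$

Near a shortage, the margin is described by the $\sigma$-finite measure $Q$ on sequences $(u_t)_{t\ge0}$ defined by
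$$\int\psi\,dQ=\int_{\mathbb R}\theta e^{\theta u}\,\mathbb E\,\psi(u+S_0,u+S_1,\dots)\,du .$$
Substituting $v=u+S_n$ and reversing the order of the steps gives
$$\int\psi(u_0,\dots,u_n)\,dQ=\int_{\mathbb R}\theta e^{\theta v}\,\mathbb E\,\psi(v-Y_n,\dots,v-Y_0)\,dv .\tag{7}$$
In particular, $u_n$ has the same marginal as $u_0$, so $Q$ is shift-invariant.

**Lemma 3.** *We have $p_0(r^*)\sim Ce^{-\theta r^*}$ for some $C\in(0,\infty)$. Let $\psi(u_0,\dots,u_n)$ be continuous, and suppose that one of the following holds:*

*(a) $\psi$ is bounded and, for some $c$, vanishes when $\min_ku_k\ge c$;*

*(b) $0\le\psi\le u_0^-$.*

*Then*
$$\frac{\mathbb E\,\psi(U(t),\dots,U(t+n))}{p_0(r^*)}\rightsquigarrow\int\psi\,dQ .$$

### 3.2. The worst case

**Theorem 2.** *Under (A1) and (A2), with $\mu\ge0$,*
$$1<M<2 .$$
*If $\mu=0$, then for every $\lambda\in(0,1]$ and $\zeta>0$, the supremum of $M$ over the noise laws satisfying (A1) and (A2) equals $2$.*

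For $\lambda=1$ and $\mu=0$, the ratios in (4) are the running averages of $Y$. The proof then gives the following inequality, which needs no density.

**Corollary 1.** *Every real random walk with $Y_0=0$ and $\mathbb Ee^{Y_1}=1$ satisfies*
$$\mathbb E\,\sup_{n\ge0}\,\exp\Big(\frac{Y_0+\dots+Y_n}{n+1}\Big)\le2,$$
*and the constant $2$ is optimal.*

In contrast, $\mathbb E\sup_ne^{Y_n}=\infty$ unless $Y\equiv0$, because the martingale $e^{Y_n}$ has mean $1$ and tends to $0$.

### 3.3. Slow ramps

Let $\mathcal Y(t)=\sqrt2\,\beta(t)-t$. For $0\le\kappa<\infty$, put
$$\mathcal A_\kappa=\sup_{t>0}\frac{\int_0^te^{-\kappa s}\,\mathcal Y(s)\,ds}{\int_0^te^{-\kappa s}\,ds}.$$
Set $\mathcal A_\infty=0$ and $\Phi(\kappa)=\mathbb Ee^{\mathcal A_\kappa}$.

**Theorem 3.** *Fix $\lambda$ and a noise law that satisfies (A1) and has $\mathbb Ee^{-sN}<\infty$ for some $s>0$. Then (A2) holds for all small $\zeta$. Let $\zeta\to0$, and let $\mu\in[0,1-\lambda]$ vary so that $\mu\sigma^2/(2\zeta^2)\to\kappa\in[0,\infty]$. Then $M\to\Phi(\kappa)$. The function $\Phi$ is non-increasing, exceeds $1$ for finite $\kappa$, and satisfies*
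$$\Phi(0)=\sqrt3,\qquad\Phi(\infty)=1 .$$

The limit $r^*\to\infty$ is taken before the limit $\zeta\to0$. The return rate disappears from the answer because of the next lemma. Write $\|Y\|_n=\max_{k\le n}|Y_k|$ and
$$\bar Y_j=\frac{\sum_{k=1}^j(1-\mu)^{k-1}Y_k}{\sum_{k=1}^j(1-\mu)^{k-1}},\qquad A_n'=\max_{1\le j\le n}\bar Y_j^{\,+}.$$

**Lemma 4.** *For $1\le\ell\le n$,*
$$|A_n-A_n'|\le\|Y\|_\ell+\frac{\|Y\|_n}{\lambda\ell}.$$

Theorems 1–3, together with the estimate $\theta\sim2\zeta/\sigma^2$ from Section 4.7, give the price of the rebound.

**Corollary 2.** *Under the assumptions of Theorem 1, put $\delta=\theta^{-1}\log M$. Then $p(r^*+\delta)\sim p_0(r^*)$ as $r^*\to\infty$, and $\delta<\theta^{-1}\log2$. In the limit of Theorem 3 with $\mu=0$,*
$$\delta\sim\frac{\sigma^2}{4\zeta}\log3 .$$

## 4. Proofs

### 4.1. Proof of Lemma 1

Continuity and the dependence on $(u_s,\dots,u_t)$ are clear. We have $b(s,s+1)=\lambda u_s^-\ge0=b(s+1,s+1)$, and the recursion is non-decreasing in $b$. Hence $d\ge0$ and $m\ge0$. The sum in (6) telescopes.

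For $b\ge0$ we have $\min(b,u)=\min(b,u^+)-u^-$. The second form of (2) therefore gives
$$d(s,s+1)=u_s^-,\qquad d(s,t+1)=(1-\mu)\,d(s,t)-m(s,t).$$
Thus $0\le m(s,t)\le d(s,t)-d(s,t+1)$, which proves (5). ∎

### 4.2. Proof of Lemma 2

We use Loynes' construction [9]. Let $(x_r(t))_{t\in\mathbb Z}$ be stationary, ergodic and integrable sequences. Suppose that, as $r\to\infty$, they decrease to an integrable sequence $x_\infty\le0$ with negative mean. Put
$$L_r(t)=\sup_{n\ge0}\sum_{k=1}^nx_r(t-k).$$
Choose $r_0$ with $\mathbb Ex_{r_0}(0)<0$. Two facts follow from the ergodic theorem.

First, $L_r(t)\downarrow0$ almost surely. Indeed, beyond a random $n$ the sums are negative for all $r\ge r_0$, and each of the remaining sums has a non-positive limit.

Second, let $r\ge r_0$ and suppose that, for all $t$ beyond a finite random time $t_0$,
$$y(t+1)\le y(t)^++x_r(t).\tag{8}$$
Then $y(t)\le L_r(t)$ eventually. Indeed, iterating (8) gives
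$$y(t)\le\max\Big(L_r(t),\ y(t_0)^++\sum_{t_0\le s<t}x_r(s)\Big),$$
and the last sum tends to $-\infty$.

We apply this three times, with $r=r^*$. By (1),
$$\Delta(t+1)=\Delta(t)+\iota\big(W(t)+\Delta(t)-B(t)\big)-\iota(W(t)).\tag{9}$$
The right side is non-decreasing in both $\Delta(t)$ and $B(t)$. Fix $\epsilon>0$.

*Lower bound on $\Delta$.* In (9), replace $\Delta$ by $\min(\Delta,-\epsilon)$ and $B$ by $0$. This shows that $y=-\Delta-\epsilon$ satisfies (8) with $x=\iota(W)-\iota(W-\epsilon)\le0$. The mean of $x$ is negative because $W$ has a positive density. Here $L=0$, so $\Delta(t)\ge-\epsilon$ eventually, for every $r^*$.

*Upper bound on $B$.* In (2), replace $B$ by $\max(B,\epsilon)$ and use the previous step. Eventually $y=B-\epsilon$ satisfies (8) with
$$x_r=-\lambda\min(\epsilon,\ r+W-\epsilon)\ \downarrow\ -\lambda\epsilon .$$
So, for large $r$, eventually $B(t)\le\epsilon+L_r(t)$, where $L_r\downarrow0$.

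*Upper bound on $\Delta$.* In (9), replace $\Delta$ by $\max(\Delta,2\epsilon)$ and $B$ by $\epsilon+L_r$. Eventually $y=\Delta-2\epsilon$ satisfies (8) with
$$x_r'=\iota(W+\epsilon-L_r)-\iota(W)\ \downarrow\ \iota(W+\epsilon)-\iota(W).$$
So, for large $r$, eventually $\Delta(t)\le2\epsilon+L_r'(t)$, where $L'_r\downarrow0$.

Consequently,
$$\limsup_t\mathbb P\{|\Delta(t)|+B(t)>4\epsilon\}\le\mathbb P\{L_r(0)+L_r'(0)>\epsilon\},$$
which tends to $0$ as $r\to\infty$. ∎

### 4.3. Proof of Lemma 3

*Step 1: the tail of $W$.* Let $H(y)=\mathbb P\{W<y\}$. With $N$ independent of $W$, put
$$g(y)=\mathbb P\{W+\iota(W)+N<y\le W+\zeta+N\}.$$
This function is continuous and not identically zero. The event requires $\iota(W)<\zeta$, which implies $W+\iota(W)\ge0$. Hence $g(y)\le\mathbb P\{N<y\}$. By (A2), the function $\tilde g(y)=e^{-\theta y}g(y)$ decays exponentially in both directions, so it is directly Riemann integrable.

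Stationarity gives $H(y)=g(y)+\mathbb EH(y-S_1)$. Since $S_k\to+\infty$, iteration yields
$$H(y)=\sum_{k\ge0}\mathbb E\,g(y-S_k)=e^{\theta y}\sum_{k\ge0}\mathbb E\,\tilde g(y-Y_k).$$
The walk $-Y$ is non-lattice and has a finite positive mean. By the key renewal theorem on the whole line [6, Section XI.9], as $y\to-\infty$ the last sum tends to
$$C=\frac1{|\mathbb EY_1|}\int_{\mathbb R}\tilde g\ \in(0,\infty).$$
This proves the first assertion.

*Step 2: the tail of $U$.* We show that, for every real $u$,
$$\mathbb P\{U(t)<u\}/p_0(r^*)\rightsquigarrow e^{\theta u}.\tag{10}$$
By Lemma 2 and the continuity of $H$, we have $\limsup_t\mathbb P\{U(t)<u\}\le H(u-r^*)$. This gives the upper bound.

For the lower bound, put
$$g_t(y)=\mathbb P\{U(t)-r^*+I(t)+N(t+1)<y\le U(t)-r^*+\zeta+N(t+1)\}.$$
Iterating as in Step 1,
$$\mathbb P\{U(t)<u\}\ge\sum_{k<t}\mathbb E\,g_{t-1-k}(u-r^*-S_k).$$
We have $|I(t)-\iota(W(t))|\le|\Delta(t)|+B(t)$, and the distribution function of $N$ is uniformly continuous. Lemma 2 therefore gives $\sup_y|g_t(y)-g(y)|\rightsquigarrow0$. Since $g_t\ge0$, for each $\epsilon>0$ and all large $r^*$ we obtain
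$$\liminf_t\mathbb P\{U(t)<u\}\ge\sum_{k\ge0}\mathbb E\,\big(g(u-r^*-S_k)-\epsilon\big)^+ .$$
By the renewal theorem, the right side is $(C_\epsilon+o(1))e^{\theta(u-r^*)}$. Here $C_\epsilon$ is defined like $C$, with $(g-\epsilon)^+$ in place of $g$. As $C_\epsilon\uparrow C$ when $\epsilon\downarrow0$, (10) follows.

*Step 3: case (a).* Fix $K$. Whenever $U\le r^*-\zeta$ we have $I=\zeta$, because $R\le U$. Hence, on $\{U(t)<K\}$,
$$U(t+k)=U(t)+S_{t+k}-S_t\qquad(0\le k\le n),$$
unless $K+\max_{k\le n}(S_{t+k}-S_t)>r^*-\zeta$. That event is independent of $U(t)$, and its probability tends to $0$ as $r^*\to\infty$.

By (10), the law of $U(t)$ on $(-\infty,K)$, divided by $p_0(r^*)$, converges weakly to $\theta e^{\theta u}du$. Therefore
$$\frac{\mathbb E\big[\psi(U(t),\dots,U(t+n));\,U(t)<K\big]}{p_0(r^*)}\rightsquigarrow\int_{\{u_0<K\}}\psi\,dQ .$$
The same argument applies to the indicator of $\{u_k<c\}$. Subtracting from (10),
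$$\frac{\mathbb P\{U(t)\ge K,\ U(t+k)<c\}}{p_0(r^*)}\rightsquigarrow e^{\theta c}-Q\{u_0<K,\ u_k<c\}.$$
The right side tends to $0$ as $K\to\infty$, because $Q\{u_k<c\}=e^{\theta c}$. Summing over $k\le n$ removes the restriction $U(t)<K$.

*Step 4: case (b).* By (1),
$$U(t+1)\ge\min(U(t),r^*-\zeta)+\zeta+N(t+1).$$
Hence
$$U(t)\ge\min\Big(U(0)+S_t,\ \ r^*-\zeta+\min_{k<t}(S_t-S_k)\Big).$$
The maximal inequality for the martingale $e^{-\theta S_j}$ gives $\mathbb P\{\inf_jS_j<-y\}\le e^{-\theta y}$. Also, $\mathbb E(y-S_t)^+\to0$ for each $y$, since $\mathbb Ee^{-\theta S_1/2}<1$. Thus
$$\limsup_t\mathbb E\big(-K-U(t)\big)^+\le\theta^{-1}e^{\theta(\zeta-K-r^*)}.$$
Now $\min(\psi,K)$ falls under case (a), and $0\le\psi-\min(\psi,K)\le(-K-u_0)^+$. Dividing by $p_0(r^*)$ and letting $r^*\to\infty$, then $K\to\infty$, completes the proof. ∎

### 4.4. Proof of Theorem 1

Let $\Psi_n(u_0,\dots,u_n)=u_n-b(0,n)$. This is the reserve at time $n$ if the backlog is empty at time $0$. It is continuous, and it equals $u_n$ when all the $u_k$ are non-negative.

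The recursion for $b$ can be written
$$b(0,t+1)=\max\big(\gamma\, b(0,t),\ (1-\mu)\,b(0,t)-\lambda u_t\big).$$
Both alternatives are non-decreasing in $b(0,t)$. Expand the maxima, and let $J$ be the set of $k$ for which the second alternative is taken at time $n-k$. This gives $b(0,n)=\max_J\sum_{k\in J}w_k^J(-u_{n-k})$. Hence
$$\Psi_n(v-Y_n,\dots,v-Y_0)=\min_{J\subset\{1,\dots,n\}}\Big[\Big(1+\sum_{k\in J}w_k^J\Big)v-\sum_{k\in J}w_k^JY_k\Big].$$
This is negative exactly when $v<A_n$. If it is less than some $c\ge0$, then $v<A_n+c$. By (7),
$$Q\{\Psi_n<0\}=\mathbb Ee^{\theta A_n}=:M_n\uparrow M,\qquad Q\{\Psi_n<c\}\le e^{\theta c}M_n .\tag{11}$$

*Lower bound.* By monotonicity of (2), $R(t+n)\le\Psi_n(U(t),\dots,U(t+n))$. Lemma 3(a), applied to $\min(1,\Psi_n^-/\epsilon)$, gives
$$\liminf_{r^*\to\infty}p(r^*)/p_0(r^*)\ge Q\{\Psi_n\le-\epsilon\}.$$
Let $\epsilon\to0$ and then $n\to\infty$. The lower limit is at least $M$.

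*Upper bound.* Apply Lemma 1 with $u_t=U(t)$ for $t\ge0$ and $u_{-1}=-Z(0)$, so that $B(t)=b(-1,t)$. Let $t\ge n$, and suppose that $R(t)<0$ while $U(t)-b(t-n,t)\ge\epsilon$. Then (6) gives
$$\sum_{-1\le s<t-n}m(s,t)=U(t)-b(t-n,t)\ge\epsilon .$$
Summing over $t$ and using (5),
$$\sum_{n\le t<T}\mathbf 1_{\{R(t)<0\}}\le\sum_{n\le t<T}\mathbf 1_{\{\Psi_n(U(t-n),\dots,U(t))<\epsilon\}}+\frac1\epsilon\Big(Z(0)+\sum_{0\le s<T}d(s,s+n+1)\Big).$$
Take expectations and divide by $T$. Bound the indicator on the right by a continuous function with values in $[0,1]$ that vanishes for $\Psi_n\ge2\epsilon$. The two cases of Lemma 3, together with (11), give
$$\limsup_{r^*\to\infty}\frac{p(r^*)}{p_0(r^*)}\le e^{2\theta\epsilon}M+\frac1\epsilon\int d(0,n+1)\,dQ .$$

Under $Q$, $u_t\to+\infty$ almost everywhere. When $u_t\ge1$, we have $b(0,t+1)\le b(0,t)-\lambda\min(b(0,t),1)$. Hence $b(0,t)\to0$, and so $d(0,t)\to0$. Since $d(0,t)\le u_0^-$ and $\int u_0^-\,dQ=1/\theta$, the last integral tends to $0$ as $n\to\infty$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

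### 4.5. Proof of Theorem 2 and Corollary 1

*The upper bound.* We have $Q\{u_n\le0\}=1$. On the event $\{0<u_n<b(0,n)\}$, (6) gives $\sum_{s<n}m(s,n)=u_n$. By (11) and the shift-invariance of $Q$,
$$M_n-1\le\sum_{s=0}^{n-1}\int\frac{m(s,n)}{u_n}\,dQ=\sum_{k=1}^n\int\frac{m(0,k)}{u_k}\,dQ .\tag{12}$$
Here and below, terms with $m=0$ are taken to be zero. By Lemma 1, $m(0,k)>0$ implies $u_0<0<u_k$.

Let $Q_0$ be defined like $Q$, with Lebesgue measure $du$ in place of $\theta e^{\theta u}du$. Lebesgue measure is invariant for every random walk, so $Q_0$ is also shift-invariant. Define a measure $\Gamma$ on $(0,\infty)^2$ by
$$\int\phi(a,v)\,\Gamma(da,dv)=\sum_{k\ge1}\int m(0,k)\,\phi(-u_0,u_k)\,dQ_0 .$$
It records the backlog that is created at deficit $a$ and repaid at surplus $v$. Since $dQ=\theta e^{\theta u_0}dQ_0$, (12) gives
$$M-1\le\int\frac{\theta e^{-\theta a}}{v}\,\Gamma(da,dv).\tag{13}$$

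We bound both marginals of $\Gamma$. By (5),
$$\Gamma\{a\le x\}\le\int_0^xa\,da=\frac{x^2}2 .$$
By the shift-invariance of $Q_0$ and by (6), for every $n$,
$$\sum_{k=1}^n\int m(0,k)\mathbf 1_{\{0<u_k\le y\}}\,dQ_0=\int\sum_{s=0}^{n-1}m(s,n)\mathbf 1_{\{0<u_n\le y\}}\,dQ_0\le\int_0^yv\,dv .$$
Thus $\Gamma\{v\le y\}\le y^2/2$, and so
$$\Gamma\big((0,x]\times(0,y]\big)\le\tfrac12\min(x,y)^2 .\tag{14}$$

In (13), write $\theta e^{-\theta a}=\int_a^\infty\theta^2e^{-\theta x}dx$ and $1/v=\int_v^\infty y^{-2}dy$. Tonelli's theorem and (14) give
$$M-1\le\int_0^\infty\theta^2e^{-\theta x}\int_0^\infty\frac{\min(x,y)^2}{2y^2}\,dy\,dx=\int_0^\infty\theta^2xe^{-\theta x}\,dx=1 .$$

*Strictness.* We have $m(0,1)=\min(\lambda u_0^-,u_1^+)$, and the noise has a positive density. Hence $\Gamma((0,x]\times(y,\infty))>0$ for all $x,y>0$. So (14) is strict when $x<y$, and $M<2$. Also, $A\ge\lambda Y_1^+/(1+\lambda)$, so $M>1$.

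*Sharpness.* Let $\mu=0$. For small $\theta>0$, let $S_1$ have the Gaussian mixture law
$$(1-q)\,\mathcal N(1,1)+q\,\mathcal N(-\theta^{-2},1),$$
where $q$ is determined by
$$(1-q)e^{-\theta+\theta^2/2}+q\,e^{1/\theta+\theta^2/2}=1 .$$
Then $0<q<e^{-1/\theta}$, so $\mathbb ES_1>0$ for small $\theta$. With $\zeta=\mathbb ES_1$ and $N=S_1-\zeta$, assumptions (A1) and (A2) hold. Multiplying $S_1$ by a positive constant leaves $M$ unchanged, so any value of $\zeta$ can be obtained.

The step law of $Y$ is again a mixture of two Gaussians. Its first component is $\mathcal N(1-\theta,1)$ and has weight
$$(1-q)e^{-\theta+\theta^2/2}=1-\theta+o(\theta).$$
Let $G$ be the number of steps before the first one drawn from the other component. As $\theta\to0$, $\theta G$ converges in law to a standard exponential variable $\mathcal E$.

Given $G$, the first $G$ steps are iid $\mathcal N(1-\theta,1)$. Hence $G^{-2}\sum_{k\le G}Y_k\to1/2$ in probability. Taking $J=\{1,\dots,G\}$ in (4),
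$$\theta A\ge\frac{\theta\lambda\sum_{k\le G}Y_k}{1+\lambda G},$$
and the right side converges in law to $\mathcal E/2$. Fatou's lemma gives $\liminf M\ge\mathbb Ee^{\mathcal E/2}=2$. This proves Theorem 2.

*The corollary.* Take $\theta=\lambda=1$ and $\mu=0$, and give $S_1$ the law $e^x\,\mathbb P\{Y_1\in dx\}$. The proofs of (7), (11) and $M\le2$ used only that $S$ is a random walk with $\mathbb Ee^{-\theta S_1}=1$, so they apply. The walks $\theta Y$ of the example above show that the constant is optimal. ∎

### 4.6. Proof of Lemma 4

Fix $J\subset\{1,\dots,n\}$, and write $w_k=w_k^J$ and $\Omega=1+\sum_{k\in J}w_k$. The weights are non-increasing, and $\lambda w_k\le w_k-w_{k+1}$ for $k\notin J$. Hence
$$\sum_{k\ge j,\ k\notin J}w_k\le w_j/\lambda .$$
For $j=1$ the right side equals $1$. Therefore $\Omega\ge\sum_{k\le n}w_k\ge\ell w_\ell$, and
$$\sum_{k\le n,\ k\notin J}w_k|Y_k|\le\|Y\|_\ell+\frac{w_\ell}\lambda\|Y\|_n\le\Omega\Big(\|Y\|_\ell+\frac{\|Y\|_n}{\lambda\ell}\Big).$$
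The sequence $w_k/(1-\mu)^{k-1}$ is also non-increasing, so summation by parts gives
$$\sum_{k\le n}w_kY_k\le A_n'\sum_{k\le n}w_k\le A_n'\,\Omega .$$
Adding the last two bounds and dividing by $\Omega$ proves the upper bound on $A_n$.

For the lower bound, take $J=\{1,\dots,j\}$. The ratio in (4) is then $\bar Y_j-\bar Y_j/\Omega$. If $j\le\ell$, then $|\bar Y_j|/\Omega\le\|Y\|_\ell$. If $j>\ell$, the indices above $\ell$ have relative weight at most $(1-\mu)^\ell$ in $\bar Y_j$, so
$$|\bar Y_j|\le\|Y\|_\ell+(1-\mu)^\ell\|Y\|_n .\tag{15}$$
In this case $\Omega\ge\max\big(1,\lambda\ell(1-\mu)^{\ell-1}\big)$, which gives the required bound on $|\bar Y_j|/\Omega$. ∎

### 4.7. Proof of Theorem 3

*Scaling.* Let $\Lambda(x)=\log\mathbb Ee^{-xN}$. Then $\Lambda(0)=\Lambda'(0+)=0$, and $\Lambda''(x)\to\sigma^2$ as $x\downarrow0$. For small $\zeta$, the equation $\Lambda(\theta)=\theta\zeta$ therefore has a root $\theta\sim2\zeta/\sigma^2$, and (A2) holds.

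The steps of $Y$ have mean $\zeta-\Lambda'(\theta)\sim-\zeta$ and variance $\Lambda''(\theta)\to\sigma^2$. Their squares are uniformly integrable, because the tilting density is at most $1+e^{-sN/2}$ for small $\theta$. Put $h=\theta\zeta$, so that $\mu/h\to\kappa$. By the invariance principle, the process $\theta Y_{\lfloor t/h\rfloor}$ converges in law to $\mathcal Y$. By Skorokhod's representation, we may take the convergence to be almost sure and locally uniform.

*Convergence in law.* Fix $T$ and let $n=\lfloor T/h\rfloor$. Let $\mathcal A_{\kappa,T}$ be defined like $\mathcal A_\kappa$, with the supremum restricted to $t\le T$. We claim that $\theta A_n'\to\mathcal A_{\kappa,T}$.

For $j\le\epsilon/h$, we have $|\theta\bar Y_j|\le\sup_{t\le\epsilon}|\mathcal Y(t)|+o(1)$. For $\epsilon/h<j\le n$ and $\kappa<\infty$, the quantity $\theta\bar Y_j$ is a ratio of Riemann sums that converge uniformly. For $\kappa=\infty$, we use (15) with $\ell=\lfloor\epsilon/h\rfloor$, for which $(1-\mu)^\ell\to0$. Letting $\epsilon\to0$ proves the claim. Lemma 4 with $\ell=\lceil h^{-1/2}\rceil$ then gives $\theta A_n\to\mathcal A_{\kappa,T}$.

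If $Y_k\le0$ for all $k>n$, then $A=A_n$. Indeed, deleting the indices above $n$ from $J$ cannot decrease a positive ratio in (4). The maximal inequality for the martingale $e^{\theta Y_k}$ therefore gives
$$\mathbb P\{A\ne A_n\}\le\mathbb E\min(1,e^{\theta Y_n})\to\mathbb E\min(1,e^{\mathcal Y(T)}).$$
The limit vanishes as $T\to\infty$. Hence $\theta A$ converges in law to $\mathcal A_\kappa$.

*Uniform integrability.* By (7), (6), shift-invariance and (5), for every $n$,
$$\mathbb E\int_0^{A_n}v\,\theta e^{\theta v}dv=\int_{\{0<u_n<b(0,n)\}}u_n\,dQ\le\sum_{k\ge1}\int m(0,k)\,dQ\le\frac1\theta .$$
The left side equals $\theta^{-1}\mathbb E\big[(\theta A_n-1)e^{\theta A_n}+1\big]$. Letting $n\to\infty$, we obtain
$$\mathbb E\big[\theta A\,e^{\theta A}\big]\le M\le2 .$$
So the variables $e^{\theta A}$ are uniformly integrable, and $M\to\Phi(\kappa)$.

*The function $\Phi$.* For $\kappa'>\kappa$, integration by parts expresses an average with weight $e^{-\kappa's}$ on $[0,t]$ as a mixture of averages with weight $e^{-\kappa s}$ on intervals $[0,t']$. Hence $\mathcal A_{\kappa'}\le\mathcal A_\kappa$.

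Letting $t\to0$ shows that $\mathcal A_\kappa\ge0$. For finite $\kappa$, the average at $t=1$ is a non-degenerate Gaussian variable, so $\Phi(\kappa)>1$.

Finally, $\mathcal A_0\le v$ exactly when $\int_0^t(v-\mathcal Y(s))\,ds\ge0$ for all $t$. By (3), the symmetry of $\beta$ and continuity in $v$,
$$\mathbb P\{\mathcal A_0\le v\}=\operatorname{erf}\sqrt{3v/2}\qquad(v\ge0).$$
Therefore
$$\Phi(0)=\int_0^\infty e^v\sqrt{\frac3{2\pi v}}\;e^{-3v/2}\,dv=\sqrt3 .$$
This completes the proof. ∎

## Appendix A. The Brownian model

We now let time be continuous. The backlog does not evaporate, and it is served as soon as there is a surplus:
$$dU=I\,dt+\sigma\,d\beta,\qquad Z(t)=\sup_{0\le s\le t}\int_s^t\big(-U(s')\big)\,ds',\qquad U(0)=0 .$$
The control is $I=\zeta$ when $Z>0$ or $U\le r^*$, and $I=-\xi$ otherwise. Load is lost when $Z>0$.

The process is constructed in iid cycles. It runs with drift $\zeta$ until
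$$\tau=\inf\{t:Z(t)=0,\ U(t)\ge r^*\}.$$
It then runs as a one-dimensional diffusion, with $Z=0$, until $U$ returns to $0$. We treat this as a separate model, and do not prove that the discrete chain converges to it at finite reserve.

**Theorem 4.** *Let $r^*>0$ and $x=2\zeta r^*/\sigma^2$. In the Brownian model, the long-run fraction of time with $Z>0$ is almost surely*
$$\frac{\xi}{\xi+\zeta}\cdot\frac{\sqrt3}{e^x\operatorname{erf}\sqrt{3x/2}+\sqrt3\,\operatorname{erfc}\sqrt{x/2}} .$$

When refused demand is dropped, the stationary density is a two-sided exponential, and the loss-of-load probability is $\frac\xi{\xi+\zeta}e^{-x}$. The ratio of the two probabilities is $\sqrt3/\mathbb Ee^{(\mathcal A_0-x)^+}$, which increases from $1$ to $\sqrt3$. It is about $1.55$, $1.69$ and $1.72$ for $x=1,2,3$.

*Proof.* Choose units in which the ramp-up rate is $1$ and $\sigma^2=2$. The target is then $x$. Call the process *free* if its drift is always $1$, and let $\mathbb P_u$ be its law when started from $(u,0)$.

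We first show that, for every Borel set $D$, the function $\varphi(t)=\mathbb P_0\{Z(t)>0,\ U(t)\in D\}$ satisfies
$$\int_0^\infty\varphi(t)\,dt=\int_De^v\,\mathbb P\{\mathcal A_0>v\}\,dv .\tag{16}$$
The time reversal that gave (7) now gives
$$\int_{\mathbb R}e^u\,\mathbb P_u\{Z(t)>0,\ U(t)\in D\}\,du=\int_De^v\,\mathbb P\{\mathcal A_{0,t}>v\}\,dv .$$
As $t\to\infty$, the right side increases to the right side of (16), which is at most $\sqrt3$.

The free process eventually has $Z=0$. Hence $\varphi(t)\to0$, and the part $u\le0$ of the left side tends to $0$. For $u>0$, we condition on the first passage to $0$. That part then equals $\int_0^tk(t-s)\varphi(s)\,ds$, where
$$k(s)=\int_0^\infty e^u\frac{u}{\sqrt{4\pi s^3}}\,e^{-(u+s)^2/(4s)}\,du=\frac{\mathbb E\big(s+\sqrt2\,\beta(s)\big)^+}{s}.$$
Thus $1\le k(s)\le1+s^{-1/2}$. The lower bound shows that $\varphi$ is integrable. Since also $\varphi(t)\to0$, the convolution tends to $\int_0^\infty\varphi$. This proves (16).

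By (16), the free process started from $0$ spends a mean time $\sqrt3$ in $\{Z>0\}$. Its mean time in $\{Z>0,\ U>x\}$ is
$$F(x)=\int_x^\infty e^v\operatorname{erfc}\sqrt{3v/2}\;dv=\sqrt3\,\operatorname{erfc}\sqrt{x/2}-e^x\operatorname{erfc}\sqrt{3x/2}.$$
The occupation density of $U$ is $\min(1,e^v)$, so the mean time in $\{U\le x\}$ is $1+x$. The mean time in the ramp-up region $\mathcal K=\{Z>0\}\cup\{U\le x\}$ is therefore $1+x+F(x)$. In particular $\mathbb E\tau<\infty$, and $\mathbb EU(\tau)=\mathbb E\tau$ by Wald's identity.

The free and controlled processes agree until $\tau$. Starting from $u\ge x$, consider the mean time spent below $x$ before hitting $0$. It solves $f''+f'=-1$ on $(0,x)$, with $f(0)=0$.

For the controlled process, $f$ is constant above $x$, and its value there is $c=e^x-1-x$. For the free process, $f$ is proportional to $e^{-u}$ above $x$, and it equals $ce^{-u}$ there.

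After $\tau$, the free process returns to $0$ with probability $q=\mathbb Ee^{-U(\tau)}<1$. It therefore makes $1/(1-q)$ cycles on average. Hence the mean time per cycle with $Z>0$ is $(1-q)\sqrt3$, for both processes. In the same way,
$$\mathbb E\tau+qc=(1-q)\big(1+x+F(x)\big).$$
The mean time that a controlled cycle spends in $\mathcal K$ is thus
$$\mathbb E\tau+c=(1-q)\big(e^x+F(x)\big).$$

A controlled cycle has finite mean length, because $\mathbb EU(\tau)<\infty$ and, after $\tau$, the drift above $x$ is negative. It starts and ends at $U=0$. By Wald's identity, its mean ramp-down time is $\zeta/\xi$ times its mean ramp-up time. The renewal-reward theorem now gives the fraction
$$\frac{(1-q)\sqrt3}{(1+\zeta/\xi)(1-q)\big(e^x+F(x)\big)},$$
which is the stated formula. ∎
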